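Claude

*Autonomous unpublished manuscript*

A LEVEL-SET PROOF OF UNIFORM CONSISTENCY FOR PIECEWISE-POLYNOMIAL REGRESSION TREES

**Abstract:** A short, self-contained proof of the main theorem of Chaudhuri, Huang, Loh and Yao (1994) is given. The theorem concerns least squares polynomials fitted on data-dependent convex polyhedra with a bounded number of faces. It states that the fits and their derivatives are uniformly consistent, under conditions on the Taylor remainders, the cell counts, the design matrices and an exponential moment of the errors. The proof cuts each cell along the level sets of its own error polynomial. This leaves only unweighted sums of errors to be bounded, as in the piecewise-constant case. The derivatives are then recovered from the function values by a change of scale. The original assumptions are unchanged: the cells may overlap, may depend on the responses, and need not shrink.

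*Key words and phrases:* Consistency, derivative estimation, least squares, level set, recursive partitioning.

## 1. Introduction

Suppose that a response $Y$ is related to a vector $X$ of $K$ regressors by $Y=g(X)+\varepsilon$, where $g$ is smooth and $\varepsilon$ has conditional mean zero. A piecewise-polynomial regression tree estimates $g$ by dividing the regressor space into cells and fitting a polynomial in each. The same data choose the cells and determine the fits, so the errors within a selected cell need be neither independent nor centered.

Consistency of piecewise-constant fits is treated in Chapter 12 of Breiman, Friedman, Olshen and Stone (1984). Bettinger, Portier and Saumard (2025, 2026) give finite-sample uniform bounds for such local averages when the errors are sub-Gaussian. Chaudhuri, Huang, Loh and Yao (1994), referred to below as CHLY, established uniform consistency for polynomials of any fixed degree, together with their derivatives. Chaudhuri, Lo, Loh and Yang (1995) and Chaudhuri and Loh (2002) studied the corresponding likelihood and quantile fits.

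The aim of this paper is a simpler proof of Theorem 1 of CHLY. It differs from their proof in three respects.

1. CHLY solve for the coefficient vector. This leads to sums of errors whose weights depend on the center and diameter of the random cell. We use a single scalar consequence of the normal equations, and integrate over level sets to remove the weights.

2. CHLY bound their sums by Lemma 12.26 of Breiman et al. (1984), by adapting the proofs of Lemmas 12.23 and 12.27 of that book, and by the theorem of Vapnik and Chervonenkis (1971). The unweighted sums need only a direct count and Markov's inequality, and we give both steps in full. The rest of the argument is deterministic.

3. CHLY compare each fit with a Taylor polynomial of $g$. When the cells do not shrink, a further step is needed to reach the derivatives of $g$ itself, and they do not give it. We obtain it by reusing, at a smaller scale, the inequality that bounds the function values.

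The individual devices are known. Writing a function as an integral over its level sets is standard for VC-major classes (van der Vaart and Wellner (1996, Section 2.6), Baraud (2016)). Testing a least squares fit against its own error is a form of the "basic inequality" (van de Geer (2000); see Peng (2026) for related sup-norm arguments). Bounding a polynomial by its values at the design points is the norming-set method (Calvi and Levenberg (2008)), and the change of scale is the usual one behind Landau–Kolmogorov inequalities. Our lemma on unweighted sums is an exponential-moment counterpart of Theorem 2 of Bettinger et al. (2025). Its counting step is a crude form of the bound of Cover (1965), proved by the support-vector argument (Vapnik (1998)). What we contribute is the use of these devices to reduce the polynomial theorem to that lemma.

Section 2 states the theorem and its consequence for smoothed estimates. Section 3 contains some remarks, and the proof is in the Appendix.

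## 2. Large-Sample Results

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent, with $X_i\in R^K$ either random or fixed. Assume that $Y_i=g(X_i)+\varepsilon_i$ and $E(\varepsilon_i\mid X_i)=0$. Let $C$ be a compact set, and let $g$ be $m\ge0$ times continuously differentiable on an open set containing $C$.

Let $T_n$ be a finite collection of cells with union $C$. It may depend on the whole sample. Each cell is a polyhedron with at most $M$ faces, that is, an intersection of at most $M$ open or closed half-spaces, where $M$ is fixed. A cell $t$ has diameter $\delta(t)$ and contains $N_t$ of the $X_i$. Their mean $\bar X_t$ lies in $t$ by convexity.

Let $U$ be the set of multi-indices $u=(u_1,\dots,u_K)$ with $[u]=u_1+\cdots+u_K\le m$, and put $s=\#U$. The symbols $u!$, $x^u$ and $D^u$ have their usual meanings, with $0^0=1$. Write $Q_x$ for the Taylor polynomial of $g$ of order $m$ at $x$, and set $r_t=g-Q_{\bar X_t}$. Let $\hat g_t$ minimize $\sum_{X_i\in t}\{Y_i-p(X_i)\}^2$ among polynomials $p$ of degree at most $m$. This is the polynomial $P(\cdot,\hat\beta_t,\bar X_t)$ of CHLY. Finally, let $\lambda_t$ be the smallest eigenvalue of
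$$
N_t^{-1}\sum_{X_i\in t}\Gamma_t(X_i)\Gamma_t(X_i)^T,\qquad\text{where}\quad 
\Gamma_t(x)=\left(\frac{(x-\bar X_t)^u}{u!\,\delta(t)^{[u]}}\right)_{u\in U}.
$$

The four conditions are those of CHLY.

**Condition (a):** $\rho_n=\max_{t\in T_n}\delta(t)^{-m}\sup_{x\in t}|r_t(x)|\xrightarrow{P}0$.

**Condition (b):** $G_n=\min_{t\in T_n}\delta(t)^{2m}N_t$ satisfies $G_n/\log n\xrightarrow{P}\infty$.

**Condition (c):** $\lambda_n=\min_{t\in T_n}\lambda_t$ satisfies $\lambda_n^{-1}=O_P(1)$.

**Condition (d):** For some constants $a>0$ and $B<\infty$, $E(e^{a|\varepsilon_i|}\mid X_i)\le B$ whenever $X_i\in C$.

Under (b) and (c), all these quantities are defined, and the fits are unique, with probability tending to one.

**Theorem 1** (CHLY). *In the setting above, Conditions* (a)–(d) *imply that, for each* $u\in U$,
$$
\max_{t\in T_n}\ \sup_{x\in t}\,|D^u\hat g_t(x)-D^ug(x)|\xrightarrow{P}0 .
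$$

The proof is given in the Appendix. To see why the derivatives need a separate step, take $m=1$ and $g(x)=x_1x_2$, and divide $[0,1]^2$ into $k$ equal horizontal strips. Then $\rho_n\le1/k$, but $\sup_t|\partial r_t/\partial x_2|\ge1/2$ on every strip. Thus (a) alone does not control the derivatives of the remainder, and (c) has to be used for this purpose too.

As in CHLY, consistency passes to weighted averages of the polynomial pieces.

**Theorem 2** (CHLY). *Under the assumptions of Theorem 1, let $W_n(x,t)$, $t\in T_n$, be nonnegative weights that sum to one at each $x\in C$. Suppose that $W_n(x,t)=0$ unless $t$ has a point within distance $\gamma_n$ of $x$, where $\gamma_n\xrightarrow{P}0$. Then, for each $u\in U$,*
$$
\sup_{x\in C}\Big|\sum_{t\in T_n}W_n(x,t)D^u\hat g_t(x)-D^ug(x)\Big|\xrightarrow{P}0 .
$$

Indeed, if $W_n(x,t)>0$, choose $y\in t$ with $|x-y|\le\gamma_n$. By Theorem 1, the derivatives of $\hat g_t$ at $y$ are uniformly $O_P(1)$. Expanding this polynomial about $y$ gives $D^u\hat g_t(x)-D^u\hat g_t(y)=o_P(1)$ uniformly. Theorem 1 and the uniform continuity of $D^ug$ on $C$ finish the argument. CHLY index their weights by a refinement of $T_n$; that case follows on adding the weights attached to the same fit.

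## 3. Concluding Remarks

1. Each condition has a separate role. Condition (d) bounds unweighted sums of errors, and (b) makes that bound small. Condition (a) bounds the approximation error. Condition (c) is used only to bound a polynomial on a cell by its values at the design points.

2. The proof yields the finite-sample bound (6) below, and hence rates. Assume (c) and (d), and let the $m$th derivatives of $g$ be Hölder continuous on $C$ with exponent $\alpha\in(0,1]$. Put $\delta_n=(\log n/n)^{1/(2m+2\alpha+K)}$. Suppose that, with probability tending to one, all diameters lie between two fixed positive multiples of $\delta_n$ and all counts exceed a fixed positive multiple of $n\delta_n^K$. Then (6) with $h=1$ bounds the error in Theorem 1 by $O_P(\delta_n^{m+\alpha-[u]})$, which is the optimal rate of Stone (1982).

3. Like the original theorem, the result applies to any cells that satisfy the conditions. It does not assert that a particular splitting or stopping rule produces such cells.

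## Appendix: Proof of Theorem 1

Call a set of indices *admissible* if it has the form
$$
S=\{i\le n:\ X_i\in C,\ f_0(X_i)>0,\dots,f_M(X_i)>0\},
$$
where the $f_j$ are polynomials of degree at most $m+1$. (This degree allows half-spaces even when $m=0$.) Weak inequalities give no further sets, since on a finite sample they can be made strict by adding a small constant.

**Lemma.** *Under* (d) *there is a constant $L$ such that, for $n\ge2$, with probability at least $1-1/n$, all admissible $S$ satisfy*
$$
\Big|\sum_{i\in S}\varepsilon_i\Big|\le L\sqrt{k_S\log n},\qquad k_S=\max(\#S,\log n). \tag{1}
$$

*Proof.* Condition on $X_1,\dots,X_n$. The family of admissible sets is then fixed, and the errors are independent and centered.

We first count these sets. Let $v_i\in R^d$ list the monomials of degree at most $m+1$ at $X_i$. Given a polynomial $f$ of degree at most $m+1$, put $\sigma_i=1$ if $f(X_i)>0$ and $\sigma_i=-1$ otherwise. Subtracting a small constant from $f$ and rescaling gives a vector $w$ with $\sigma_iw^Tv_i\ge1$ for all $i$. Take the shortest such $w$. The strict constraints remain valid near $w$. By convexity, $w$ is therefore also the unique shortest solution of those equations $w^Tv_i=\sigma_i$ that it satisfies. There is at least one such equation, since $w\ne0$, and $d$ of them, with repetitions allowed, have the same solution set as all of them. Hence a list of $d$ pairs $(i,\sigma_i)$ determines $w$, and with it every sign. So there are at most $(2n)^d$ sign patterns, and at most $(2n)^{d(M+1)}\le n^{2d(M+1)}$ admissible sets.

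Now fix $S$ and put $\theta=\sqrt{(\log n)/k_S}\le1$. The exponential series gives $e^{\theta z}\le1+\theta z+\theta^2e^{|z|}$ for real $z$. Hence, by (d),
$$
E\exp\Big(\pm a\theta\sum_{i\in S}\varepsilon_i\Big)\le(1+B\theta^2)^{\#S}\le n^B .
$$
By Markov's inequality, (1) fails for $S$ with probability at most $2n^{B-aL}$. Take $aL=B+2d(M+1)+2$ and sum over $S$. ∎

Put $\Delta=\max(1,\operatorname{diam}C)$, so that $N_t\ge\Delta^{-2m}G_n$. We work on the event that (1) holds, $G_n\ge\Delta^{2m}\log n$ and $\lambda_n>0$. Its probability tends to one by the Lemma, (b) and (c). Fix $t\in T_n$, and write $\delta=\delta(t)$, $N=N_t\ge\log n$ and $\kappa_n=s/\lambda_n$. All sums below are over $X_i\in t$.

Any polynomial $p$ of degree at most $m$ can be written as $b^T\Gamma_t$. For $x\in t$ and $u\in U$, each entry of $\delta^{[u]}D^u\Gamma_t(x)$ is either zero or an entry of $\Gamma_t(x)$, and so lies in $[-1,1]$. The Cauchy–Schwarz inequality and the definition of $\lambda_t$ give
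$$
\{\delta^{[u]}D^up(x)\}^2\le s|b|^2\le\frac{\kappa_n}{N}\sum p(X_i)^2 . \tag{2}
$$

*Function values.* Let $q=\hat g_t-Q_{\bar X_t}$ and $H=\sup_{x\in t}|q(x)|$. The least squares residuals $r_t(X_i)+\varepsilon_i-q(X_i)$ are orthogonal to the values $q(X_i)$. Together with (2) for $u=0$, this gives
$$
\frac{NH^2}{\kappa_n}\le\sum q(X_i)^2=\sum q(X_i)r_t(X_i)+\sum q(X_i)\varepsilon_i . \tag{3}
$$
The first sum on the right is at most $NH\delta^m\rho_n$. For the second, let $S_c^{\pm}=\{i:X_i\in t,\ \pm q(X_i)>c\}$. These sets are admissible and have at most $N$ elements. They depend on the errors, but (1) holds for all admissible sets at once. Therefore
$$
\sum q(X_i)\varepsilon_i=\int_0^H\Big(\sum_{i\in S_c^+}\varepsilon_i-\sum_{i\in S_c^-}\varepsilon_i\Big)\,dc\le2HL\sqrt{N\log n}. \tag{4}
$$
From (3) and (4), $H\le\kappa_n\{\delta^m\rho_n+2L\sqrt{(\log n)/N}\}$. Since $\hat g_t-g=q-r_t$, it follows that
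$$
\sup_{x\in t}|\hat g_t(x)-g(x)|\le\delta^me_n,\qquad e_n=(1+\kappa_n)\rho_n+2L\kappa_n\sqrt{\frac{\log n}{G_n}} . \tag{5}
$$
Conditions (a)–(c) give $e_n\xrightarrow{P}0$.

*Derivatives.* Let $\omega$ be the sum of the moduli of continuity on $C$ of the derivatives $D^vg$ with $[v]=m$. Then $\omega(r)\to0$ as $r\to0$. Since $t$ is convex, Taylor's theorem gives $|g(z)-Q_x(z)|\le|z-x|^m\omega(|z-x|)$ for $x,z\in t$.

Fix $x\in t$ and $0<h\le1$, and consider the polynomial
$$
p(y)=(\hat g_t-Q_x)\big(x+h(y-x)\big).
$$
For $y\in t$, the point $x+h(y-x)$ lies in $t$, within distance $h\delta$ of $x$. So $|p(y)|\le\delta^me_n+(h\delta)^m\omega(h\delta)$ by (5). Also $D^up(x)=h^{[u]}\{D^u\hat g_t(x)-D^ug(x)\}$. Applying (2) to $p$ yields
$$
|D^u\hat g_t(x)-D^ug(x)|\le\sqrt{\kappa_n}\,(h\delta)^{m-[u]}\{h^{-m}e_n+\omega(h\delta)\}. \tag{6}
$$

The right side is at most $\sqrt{\kappa_n}\,\Delta^m\{h^{-m}e_n+\omega(h\Delta)\}$, which depends on neither $t$ nor $x$. Since $\kappa_n=O_P(1)$ and $e_n\xrightarrow{P}0$, the theorem follows on letting first $n\to\infty$ and then $h\to0$. ∎

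## References

Baraud, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electron. J. Statist.* **10**, 1709–1728.

Bettinger, J., Portier, F. and Saumard, A. (2025). A theory of shape regularity for local regression maps. arXiv:2501.18204.

Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees.* Wadsworth, Belmont.

Calvi, J.-P. and Levenberg, N. (2008). Uniform approximation by discrete least squares polynomials. *J. Approx. Theory* **152**, 82–100.

Chaudhuri, P., Huang, M.-C., Loh, W.-Y. and Yao, R. (1994). Piecewise-polynomial regression trees. *Statist. Sinica* **4**, 143–167.

Chaudhuri, P., Lo, W.-D., Loh, W.-Y. and Yang, C.-C. (1995). Generalized regression trees. *Statist. Sinica* **5**, 641–666.

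Chaudhuri, P. and Loh, W.-Y. (2002). Nonparametric estimation of conditional quantiles using quantile regression trees. *Bernoulli* **8**, 561–576.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **EC-14**, 326–334.

Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press, Cambridge.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Vapnik, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.

Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.
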